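# CAN ONE CONTRACTION PROVE LOCAL TRACKING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradual withdrawal trains a visual prompt while a fine-tuned backbone returns to its pretrained weights. Its main theoretical guarantee states that gradient descent stays near a moving stationary point, with explicit bounds on the final distance and loss. However, the existing proof needs two separate analyses: one inverts the Hessian to find how fast the stationary point moves, and the other shows that a gradient step contracts toward it. This paper removes the first. Specifically, we evaluate *one contraction inequality at two points*. At a nearby stationary point it bounds the speed of the branch, and at the current iterate it bounds the tracking error. The result is a three-paragraph proof of the full theorem, with unchanged hypotheses and constants, that uses no implicit differentiation and no matrix inverse. The device is the classical residual estimate for contractions, applied locally. It also yields tracking bounds where neither the Hessian nor the velocity of the branch exists.

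## 1 INTRODUCTION

Continuation methods reach the solution of one problem by following the solutions of a family of problems (Allgower & Georg, 2003). Anonymous (2026) applies this strategy to visual prompt tuning under the name *gradual withdrawal*. The main theorem of that paper is the proposition on local tracking and endpoint refinement in its Appendix A. It shows that a slow enough schedule keeps gradient descent inside a tube around a stationary branch, and it bounds the error that remains at the end.

The original proof is already short. However, it draws on the curvature assumption twice before it reaches the error recurrence. It first differentiates the stationarity equation, solves for the velocity of the branch, and bounds an inverse Hessian. It then returns to the Hessian to show that a gradient step contracts. This raises the question of the present paper: *Does the contraction already control the motion of the branch?*

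It does, because *a point that a contraction barely moves must be close to the fixed point*. After a small change of backbone, the old stationary point has a small gradient. One gradient step barely moves it, so the new stationary point is nearby.

We make two contributions. First, we prove the full theorem with a single matrix norm estimate. Second, we show that the same argument covers cases in which the omitted sensitivity calculation cannot be performed. The simplification is modest in size, and its ingredients are classical. What we add is their use to shorten the proof of this local theorem.

## 2 Related Work

**Time-Varying Optimization.** Adding the drift of a solution to a contracted error is the standard way to bound tracking error (Simonetto et al., 2020; Madden et al., 2020). Bernstein & Dall'Anese (2018, Theorem 1) give this recurrence for inexact contractions, taking the drift as an input. Simonetto et al. (2015) bound the drift by assuming a bound on the mixed derivative at every point. Cutler et al. (2021, Lemma 1) derive our Eq. (4) from global strong convexity, separately from their analysis of the gradient step. Gargiani et al. (2020) study tracking for stochastic homotopy methods. We keep the standard recurrence and obtain both of its terms from one inequality.

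**Fixed Points with Parameters.** Bounding the distance to a fixed point by the length of one step belongs to the contraction principle (Banach, 1922), and Palais (2007) bases his proof of that principle on the two-point form of this estimate. Its use to prove Lipschitz dependence on a parameter is also standard (Dontchev & Rockafellar, 2014, Chapter 1), and *this is the idea we borrow*. Klatte & Kummer (2009) develop the general connection between linear convergence and Lipschitz stability.

The closest tracking argument is that of Davydov et al. (2023, Theorem 2), who derive both drift and tracking bounds from contractivity. They work in continuous time and assume a Lipschitz bound in the parameter at every state. The theorem considered here is discrete and measures sensitivity only on the branch, so we apply the estimate infinitesimally.

## 3 PRELIMINARIES

**Loss and branch.** Let $F(z,\alpha)$ be the training loss. The vector $z\in\mathbb R^d$ collects the prompt and head, and $\alpha\in[0,1]$ is the retained fraction of the fine-tuning update. A stationary branch is a curve $z^\star$ with $\nabla_zF(z^\star(\alpha),\alpha)=0$. Its tube is
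$$\mathcal T_r=\{(z,\alpha):\alpha\in[0,1],\ \|z-z^\star(\alpha)\|\le r\}.$$
Given curvature bounds $0<\mu\le L$ on the tube and a step size $0<\eta\le1/L$, write
$$G_\alpha(z)=z-\eta\nabla_zF(z,\alpha),\quad q=1-\eta\mu,\quad B=\sup_{\alpha\in[0,1]}\|\partial_\alpha\nabla_zF(z^\star(\alpha),\alpha)\|,\quad c=\frac B\mu. \tag{1}$$
The derivative $\partial_\alpha$ is taken with $z$ fixed.

**What the proof uses.** We rely on three textbook facts, all of which the original proof also uses.

1. The operator norm of a symmetric matrix is the largest absolute value of its eigenvalues.
2. *Mean value inequality.* A $C^1$ map whose derivative has norm at most $M$ on a convex set is $M$-Lipschitz on that set.
3. *Taylor's theorem.* If $f$ is $C^2$ near the segment $[x,y]$ and $\nabla f(x)=0$, then $f(y)-f(x)=\frac12(y-x)^\top\nabla^2f(\xi)(y-x)$ for some $\xi\in[x,y]$.

The last two are Theorems 5.19 and 5.15 of Rudin (1976), applied along a segment.

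## 4 METHOD

### 4.1 CONTRACTING AT A FIXED BACKBONE

With $\alpha$ held fixed, a gradient step inside the tube satisfies
$$\|G_\alpha(z)-z^\star(\alpha)\|\le q\,\|z-z^\star(\alpha)\|. \tag{2}$$
This is the only consequence of curvature that we use for tracking.

### 4.2 WHY CONTRACTION CONTROLS THE BRANCH

By Eq. (2), the step removes at least a fraction $\eta\mu$ of the distance to $z^\star(\alpha)$. It cannot remove more than its own length, which is $\eta\|\nabla_zF(z,\alpha)\|$. Hence
$$\mu\,\|z-z^\star(\alpha)\|\le\|\nabla_zF(z,\alpha)\|. \tag{3}$$
The point $z$ need not be an iterate. Choosing a nearby point of the branch gives
$$\mu\,\|z^\star(\beta)-z^\star(\alpha)\|\le\|\nabla_zF(z^\star(\beta),\alpha)-\nabla_zF(z^\star(\beta),\beta)\|, \tag{4}$$
since the subtracted gradient is zero. Only the parameter differs between the two gradients, and their common first argument lies on the branch. The limit $\alpha\to\beta$ therefore involves exactly the derivative that defines $B$. Appendix A states the theorem and gives the complete proof, independently of this overview.

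## 5 Comparison

### 5.1 WHAT BECOMES SIMPLER

The only earlier proof of the full local statement that we know is that of Anonymous (2026). Table 1 compares the two.

Table 1: **Steps in the two proofs.** The hypotheses and conclusions are identical.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Speed of the branch | Differentiate stationarity, invert the Hessian, bound the inverse | Evaluate Eq. (2) on the branch and take a limit |
| Contraction | Build and bound an averaged Hessian | Mean value inequality |
| Withdrawal and refinement | Two recurrences | One recurrence |
| Endpoint loss | Taylor's theorem | Taylor's theorem |

The first row is the substantive change, while the next two are economies of presentation. *The sensitivity calculation is not hidden in another step*: Appendix B applies the argument to a branch with a corner, where that calculation is undefined. We do not obtain the exact velocity formula, which the source uses for interpretation but which is not a conclusion of the theorem.

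### 5.2 WHY THE GLOBAL BOUNDS DO NOT SUFFICE

A tracking theorem that assumes a drift bound leaves that bound to be proved. Proving it from strong convexity, as in Cutler et al. (2021), again requires a second curvature estimate, followed by the same limit that we take.

A theorem that bounds the mixed derivative at every point gives a weaker constant, even when restricted to the tube. For $F(z,\alpha)=\frac12(2+\sin n\alpha)z^2$, we have $z^\star=0$, $\mu=1$, $L=3$, and $B=0$. The supremum of $|\partial_\alpha\nabla_zF|$ over the tube is $nr$, which can be arbitrarily large.

## 6 Conclusion

We asked whether the contraction of a gradient step suffices for local tracking, and showed that it does. Applied on the branch, it bounds the motion of the solution. Applied to the iterates, it bounds their lag. The guarantee for gradual withdrawal then follows by induction and Taylor's theorem, with no separate sensitivity analysis.

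## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified.

# Technical Appendices

## A LOCAL TRACKING FROM ONE CONTRACTION

**Proposition (local tracking and endpoint refinement; Anonymous, 2026).** Fix $r>0$, $0<\mu\le L$, and $0<\eta\le1/L$. Assume that $z^\star:[0,1]\to\mathbb R^d$ is a $C^1$ stationary branch, that $F$ is $C^2$ on an open set containing $\mathcal T_r$, and that $\mu I\preceq\nabla^2_{zz}F\preceq LI$ on $\mathcal T_r$. Use the notation of Eq. (1). Given a schedule $1=\alpha_0\ge\dots\ge\alpha_T=0$ with $T\ge1$, extended by $\alpha_t=0$ for $t>T$, define
$$z_{t+1}=G_{\alpha_t}(z_t),\qquad e_t=\|z_t-z^\star(\alpha_t)\|,\qquad\delta_t=\alpha_t-\alpha_{t+1}.$$
Assume $e_0\le r$ and $qr+c\max_t\delta_t\le r$. Then $(z_t,\alpha_t)\in\mathcal T_r$ for all $t$,
$$e_T\le q^Te_0+c\sum_{t=0}^{T-1}q^{T-1-t}\delta_t, \tag{5}$$
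and, for every integer $K\ge0$,
$$0\le F(z_{T+K},0)-F(z^\star(0),0)\le\frac L2\,q^{2K}e_T^2. \tag{6}$$

*Proof.* The map $G_\alpha$ fixes $z^\star(\alpha)$, and on the ball $\|z-z^\star(\alpha)\|\le r$ its Jacobian $I-\eta\nabla^2_{zz}F$ is symmetric with eigenvalues in $[0,q]$. On this ball, the triangle and mean value inequalities give
$$\|z-z^\star(\alpha)\|-\eta\|\nabla_zF(z,\alpha)\|\ \le\ \|G_\alpha(z)-z^\star(\alpha)\|\ \le\ q\,\|z-z^\star(\alpha)\|. \tag{7}$$

Take $z=z^\star(\beta)$ with $\alpha$ near $\beta$, so that $\mu\|z^\star(\beta)-z^\star(\alpha)\|\le\|\nabla_zF(z^\star(\beta),\alpha)\|$. Both sides vanish at $\alpha=\beta$. Dividing by $|\alpha-\beta|$ and letting $\alpha\to\beta$ gives $\mu\|(z^\star)'(\beta)\|\le B$, so $z^\star$ is $c$-Lipschitz.

Now take $(z,\alpha)=(z_t,\alpha_t)$. If $e_t\le r$, then
$$e_{t+1}\le\|G_{\alpha_t}(z_t)-z^\star(\alpha_t)\|+c\delta_t\le qe_t+c\delta_t\le r.$$
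By induction this holds for all $t$, which gives tube invariance, Eq. (5), and $e_{T+K}\le q^Ke_T$. Taylor's theorem at $z^\star(0)$ places the excess loss between $\frac\mu2e_{T+K}^2$ and $\frac L2e_{T+K}^2$, which gives Eq. (6). □

**The stated rates.** For a uniform schedule that meets the tube condition, summing the series in Eq. (5) gives $e_T\le q^Te_0+B(1-q^T)/(\eta\mu^2T)$. When $e_0=0$, this recovers the source's rates of $O(T^{-1})$ for the distance and $O(q^{2K}T^{-2})$ for the loss.

**What every proof must imply.** Both intermediate estimates are special cases of the proposition, so the proof establishes nothing superfluous.

- Applied with $T=1$ to the frozen loss $F(\cdot,\alpha)$, for which $B=0$, the proposition returns Eq. (2).
- Applied with $T=1$ and $e_0=0$ to $(z,s)\mapsto F(z,\beta+s(\alpha-\beta))$, it returns $\|z^\star(\alpha)-z^\star(\beta)\|\le c|\alpha-\beta|$ whenever $c|\alpha-\beta|\le(1-q)r$. Subdivision removes this restriction.

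## B TRACKING WITHOUT A HESSIAN

This appendix is not needed for the main theorem. It confirms that the tracking argument uses curvature only through Eq. (2).

**Proposition (tracking from contraction alone).** Let $z^\star$ be a continuous curve from $[0,1]$ to a normed space, and fix $r>0$, $0\le q<1$, and $b,\varepsilon\ge0$. Suppose that maps $G_\alpha$ satisfy Eq. (2) on $\mathcal T_r$, and that
$$\limsup_{\alpha\to\beta}\frac{\|G_\alpha(z^\star(\beta))-z^\star(\beta)\|}{|\alpha-\beta|}\le b\qquad\text{for every }\beta\in[0,1].$$
Put $c=b/(1-q)$. Take $\alpha_0,\dots,\alpha_T\in[0,1]$ in any order and points $z_0,\dots,z_T$, with $e_t$ and $\delta_t$ defined as before. Assume that $\|z_{t+1}-G_{\alpha_t}(z_t)\|\le\varepsilon$ whenever $t<T$ and $e_t\le r$. If $e_0\le r$ and $qr+\varepsilon+c\max_t|\delta_t|\le r$, then $e_t\le r$ for all $t\le T$, and
$$e_T\le q^Te_0+c\sum_{t=0}^{T-1}q^{T-1-t}|\delta_t|+\frac{\varepsilon}{1-q}. \tag{8}$$

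*Proof.* Call $S(\alpha,\beta)=\|z^\star(\alpha)-z^\star(\beta)\|/|\alpha-\beta|$ the slope of the interval with endpoints $\alpha\ne\beta$. Eq. (2) and the triangle inequality give $(1-q)\|z-z^\star(\alpha)\|\le\|G_\alpha(z)-z\|$ on the tube. By continuity we may take $z=z^\star(\beta)$ for $\alpha$ near $\beta$, so $\limsup_{\alpha\to\beta}S(\alpha,\beta)\le c$ for every $\beta$.

Suppose that some interval has slope $c'>c$. Whenever an interval is split in two, the triangle inequality shows that one part has slope at least that of the whole. Repeated bisection therefore gives nested closed intervals of slope at least $c'$ that shrink to a point $\beta$. Splitting each at $\beta$, unless $\beta$ is already an endpoint, gives points $\alpha\to\beta$ with $S(\alpha,\beta)\ge c'$. This is a contradiction, so $z^\star$ is $c$-Lipschitz.

Consequently $e_t\le r$ implies $e_{t+1}\le qe_t+\varepsilon+c|\delta_t|\le r$. Induction and the geometric series give Eq. (8). □

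**Shuffled paths and inexact gradients.** For the gradient step of Appendix A with gradient errors of norm at most $\sigma$, take $b=\eta B$ and $\varepsilon=\eta\sigma$. The last term of Eq. (8) becomes $\sigma/\mu$. This recovers the source's extensions to non-monotone schedules and inexact gradients.

**A branch with a corner.** Let $F(z,\alpha)=\frac12z^2+\frac12\max(z,0)^2-(\alpha-\frac12)z$ and $\eta=\frac12$. Then
$$G_\alpha(z)=\tfrac12\min(z,0)+\tfrac12\left(\alpha-\tfrac12\right).$$
Its fixed point is $\alpha-\frac12$ for $\alpha\le\frac12$ and $\frac12(\alpha-\frac12)$ for $\alpha\ge\frac12$. At $\alpha=\frac12$, neither the velocity of the branch nor the Hessian on it exists, so implicit differentiation is unavailable there. The proposition still applies, with $q=b=\frac12$ and $c=1$.
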